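# Pooling and taxes: Exact limits to network-independent regulation of aligned firms on undirected networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fabiani and Simonetto stabilize a market in which firms pay influencers to steer a social network by applying a nonnegative gain $K$ to the payments. We ask which gains work on all undirected networks at once, whatever their size. Our firms have separable, strongly convex spending costs and only local constraints, and each values any two followers within a factor $\kappa$.

For *aligned* firms, whose valuations are proportional to one another, we answer exactly: only the rank of $K$ matters. On networks with spectrum in $[0,1)$, a rank-one gain always works if and only if $\kappa\le17+12\sqrt2$. For every gain of higher rank and every $\kappa>1$, there is such a market in which almost no trajectory converges. Without alignment, rank-one gains work on these networks for $\kappa\le2$; the exact threshold in that case is left open.

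We also construct markets with $n$ followers and $N$ firms in which a stabilizing uniform tax can pass on only an $O((nN)^{-1/2})$ fraction of each payment. This matches the order certified by Fabiani and Simonetto. In the same markets, pooling the payments stabilizes the untaxed equilibrium.

## I. Introduction

When competing firms act on a network of users and then react to its state, market and network form a feedback loop. Fabiani and Simonetto [1] model this loop as a linear system driven by a Nash game. A regulator applies a gain $K$ to the firms' spending. Under their *light-touch* principle, $K$ is chosen as close as possible to non-intervention, subject to a linear matrix inequality (LMI) for stability.

They also derive conditions whose size is independent of the network. The coefficients of those conditions still depend on the network, and the certified gain shrinks as audiences grow. We study whether a better analysis could remove this dependence, and at what cost in intervention.

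### A. Motivating example: two influencers with similar audiences

Consider a community of two followers, valued by the firms with weights $1$ and $\kappa>1$. Suppose that moving money from one influencer to another changes their states in the direction $(1,-\kappa^{-1/2})$. This move raises the community's average, which is what persists after the followers interact. However, it lowers the weighted average that the firms care about. Firms that try to correct an excess may therefore enlarge it, however close $\kappa$ is to one.

A tax weakens this feedback, but a larger audience restores it. Alternatively, the regulator can *pool* the payments and divide them equally among the influencers. This removes the harmful direction and withholds no money. It is not obvious that the remaining loop is stable, since its gain is unbounded and the firms measure the network differently from how they act on it.

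### B. Related work and summary of contribution

Hall et al. [2] give sufficient LMI conditions for receding-horizon games. Tatarenko and Bemporad [3] enforce stability with a filter that uses the state and the model. Closest to our setting, Gentil and Bhaya [4] study one-step games on possibly directed Friedkin–Johnsen networks, with identity state weights and unconstrained actions. They give stability and instability tests for large spending penalties, that is, for small loop gain. To our knowledge, the gains that work on every network have not been characterized before.

Several of our tools are classical:

- The Popov-type multiplier $1-z^{-1}$ belongs to the family in [6].
- The frequency condition that it yields is akin to the negative-imaginary property, usually obtained from collocated sensors and actuators [5]. Our loop is not collocated.
- The form of our thresholds is that of Strang's condition for Jordan products [7].
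- Matrix functions that preserve nonnegativity are studied in [8].
- Our argument for non-aligned firms draws on Kaluza's sign property [9] and on the idea of Schauder estimates. Deriving an estimate from a Liouville property by compactness follows the pattern of [10].

For undirected networks, diagonal valuations, separable costs and local constraints, our contributions are the following.

- We determine exactly which nonnegative gains stabilize all aligned markets with given spectral bounds (Theorem 3.2). The main step is a frequency inequality that needs no spectral gap at $1$ (Lemma 3.1).
- We solve the resulting network-independent light-touch problem (Corollary 4.1).
- We prove global stability of rank-one gains without alignment, for nonnegative spectrum and $\kappa\le2$ (Theorem 4.2).
- We construct markets on which no analysis can improve the uniform tax certified in [1] by more than a constant factor (Theorem 5.1).

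All proofs are in the Appendix.

### Notation

The symbols $\le,\ge$ and the absolute value of a vector are entrywise, while $\preceq,\prec$ denote the semidefinite order. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_Q^2=x^\top Qx$, and $\mathbf 1$ for the all-ones vector. "Almost no" refers to Lebesgue measure on initial states. For $\kappa\ge1$, set
$$\chi:=\frac{(\sqrt\kappa-1)^2}{4\sqrt\kappa},\qquad\text{so that}\qquad \sqrt\kappa+\frac1{\sqrt\kappa}=2+4\chi .$$

## II. Problem description and preliminaries

### A. Mathematical formulation

As in [1, §V], $n$ followers and $m$ influencers form a connected, undirected, weighted graph, and the followers evolve as $x^+=Ax+Bu$. Here $A=\alpha I-\tau L_F$, where $\alpha\in(0,1]$ is the susceptibility, $\tau$ is the sampling time and $L_F\succ0$ is the followers' block of the Laplacian. The matrix $B$ is $\tau$ times the matrix of follower–influencer weights. Thus
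$$A=A^\top,\quad [A]_{jl}\ge0\ (j\ne l),\quad B\ge0,\quad A\mathbf1+B\mathbf1=\alpha\mathbf1,\quad-\beta I\preceq A\prec\alpha I, \tag{1}$$
with $\beta\in[0,1)$. The sampling condition $\tau\lambda_{\max}(L_F)<1+\alpha$ of [1] says exactly that such a $\beta$ exists. Conversely, every pair satisfying (1) with a connected graph arises in this way.

Since $A+\beta I\ge0$, a Neumann series gives $(I-A)^{-1}\ge0$. Hence
$$b^\top Q(I-A)^{-1}b>0\quad\text{for every nonzero }b\ge0\text{ and diagonal }Q\succ0. \tag{2}$$

Each of $N$ firms chooses payments $y_i\in\mathbb R^m$, and the influencers receive $u=Ky=\sum_iK_iy_i$. At state $x$, firm $i$ solves
$$\min_{y_i\in\mathcal Y_i}\ \tfrac12\|Ax+BKy-\bar x_i\|_{Q_i}^2+f_i(y_i). \tag{3}$$
The firms play a Nash equilibrium $y(x)$, and the next state is $\Phi(x):=Ax+BKy(x)$. A fixed point of $\Phi$, together with its payments, is a *co-evolutionary equilibrium* in the sense of [1].

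**Standing Assumption 2.1.**

1. Each $\mathcal Y_i$ is nonempty, compact and convex, and each $f_i$ is $C^1$ and strongly convex. There are no shared or state constraints.
2. Each $Q_i\succ0$ is diagonal, with condition number at most $\kappa$.
3. The gain satisfies $K\ge0$. □

The formulation in [1] also allows non-diagonal weights, coupled costs, and shared and state constraints. Our positive results do not cover these, apart from the income caps in Remark 4.3. All our counterexamples satisfy the standing assumptions of [1].

**Definition 2.2.** For fixed $m$ and $N$, let $\mathcal M(\alpha,\beta,\kappa)$ be the class of all markets as above, with any number of followers. A market is *aligned* if the $Q_i$ are multiples of one matrix; its targets, costs and constraints may still differ across firms. A gain *stabilizes* a market if $\Phi$ has a globally exponentially stable fixed point. The rate may depend on the market. □

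### B. Technical preliminaries

It is convenient to express the payments through the next state $z$. Define
$$\psi_i(z):=\operatorname*{argmin}_{y_i\in\mathcal Y_i}\ f_i(y_i)+y_i^\top K_i^\top B^\top Q_i(z-\bar x_i),\qquad w(z):=BK\psi(z), \tag{4}$$
where $\psi$ stacks the $\psi_i$. When $K$ has rank one, we write $BK_i=bk_i^\top$ with $b\ge0$. We assume $b\neq0$, since otherwise $\Phi(x)=Ax$.

**Lemma 2.3.** *Let the market be aligned, or let $\operatorname{rank}K=1$. For any two points $(z,w)$, $(z',w')$ on the graph of $w(\cdot)$,*
$$\min_i\ (w-w')^\top Q_i(z-z')\le0. \tag{5}$$
*The game (3) has a unique equilibrium, and $\Phi(x)$ is the unique solution of $z=Ax+w(z)$. The map $\Phi$ is $\sqrt\kappa$-Lipschitz and has a fixed point.* □

Call a bounded sequence $(z_k)_{k\in\mathbb Z}$ *admissible* if $w_k:=z_k-Az_{k-1}$ lies in the range of $BK$ and (5) holds for any two points of $\{(z_k,w_k):k\in\mathbb Z\}\cup\{(0,0)\}$.

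**Lemma 2.4.** *In the setting of Lemma 2.3, if zero is the only admissible sequence, then $K$ stabilizes the market.* □

## III. Closed-loop analysis over all networks

### A. Preliminary discussion

Under a rank-one gain, aligned firms act along $b$ and observe $c^\top x$, where $c=Qb$ and, after scaling, $b\le c\le\kappa b$. Spectral information alone tolerates a mismatch between $b$ and $c$ that vanishes as the top eigenvalue of $A$ approaches one. The next result shows that the signs in (1) remove this limitation. Define
$$F_\varphi(\lambda):=\frac{1+\lambda}{|1-\lambda e^{\mathrm i\varphi}|^2},\qquad\text{so that}\qquad\operatorname{Re}\frac{1-e^{\mathrm i\varphi}}{1-\lambda e^{\mathrm i\varphi}}=\tfrac12|1-e^{\mathrm i\varphi}|^2F_\varphi(\lambda). \tag{6}$$

**Lemma 3.1.** *Let $A$ be symmetric, with nonnegative off-diagonal entries and spectrum in $[-\beta,a]$, where $0\le\beta<1$ and $0<a<1$. Let $0\le b\le c\le\kappa b$ with $b\ne0$. If $\chi(a+\beta)<1-\beta$, then $c^\top F_\varphi(A)b>0$ for every $\varphi$.* □

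### B. Exact certificates

**Theorem 3.2.** *Let $\alpha\in(0,1]$, $\beta\in[0,1)$ and $\kappa\ge1$. A nonzero gain $K\ge0$ stabilizes every aligned market in $\mathcal M(\alpha,\beta,\kappa)$ if and only if*
$$\chi\,(\alpha+\beta)\le\begin{cases}1-\beta,&\operatorname{rank}K=1,\\[2pt]1-\max\{\alpha,\beta\},&\operatorname{rank}K\ge2.\end{cases} \tag{7}$$
*If (7) fails, the class contains a market with identical firms, quadratic costs and box constraints that has an equilibrium attracting almost no trajectory. If, in addition, $\alpha=1$ or $\chi(\alpha+\beta)>1-\beta$, the market can be chosen so that almost no trajectory converges at all.* □

### C. Discussion of the conditions in Theorem 3.2

Neither the size of $K$ nor the number of firms appears in (7). For $\beta=0$, the largest tolerable values of $\kappa$ are as follows, with decimals rounded down.

| Gain | Threshold | $\alpha=0.75$ | $\alpha=0.9$ | $\alpha=0.99$ | $\alpha=1$ |
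|---|---|---|---|---|---|
| rank $1$ | $\Big(\frac{\sqrt{1+\alpha}+1}{\sqrt{1+\alpha}-1}\Big)^2$ | 51.7 | 39.5 | 34.4 | $17+12\sqrt2\approx33.97$ |
| rank $\ge2$ | $\Big(\frac{1+\sqrt{1-\alpha}}{1-\sqrt{1-\alpha}}\Big)^2$ | 9 | 3.70 | 1.49 | 1 |

The second line of (7) is Strang's condition [7] for both pairs $(Q,I+A)$ and $(Q,I-A)$, and its sufficiency is a short dissipativity argument. The substance of the theorem concerns the condition on $I-A$. It can be dropped for every rank-one gain, and for no gain of higher rank.

## IV. On the controller design

### A. The lightest network-independent touch

The light-touch problem of [1] minimizes $\|K-K^0\|$, where $K^0=[I_m\ \cdots\ I_m]$ represents non-intervention. We take its constraints to be $K\ge0$ and $\|K_i\|\le1$. These are met by the *pooling* gain $K_i=\mathbf1\mathbf1^\top/m$, which passes on all the money paid.

**Corollary 4.1.** *Let $m\ge2$, and require $K$ to stabilize every aligned market in $\mathcal M(\alpha,\beta,\kappa)$.*

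1. *If $\chi(\alpha+\beta)\le1-\max\{\alpha,\beta\}$, then $K^0$ is optimal.*
2. *If $1-\alpha<\chi(\alpha+\beta)\le1-\beta$, then pooling is optimal, with value $\sqrt N$.*
3. *If $\chi(\alpha+\beta)>1-\beta$, then only $K=0$ is feasible.* □

The value $\sqrt N$ is also the cost of closing the market. In the metric of [1], a network-independent intervention is therefore either unnecessary or as heavy as a shutdown. Pooling keeps the market open, although firms lose their choice among influencers.

### B. Firms that are not aligned

Without alignment, the firms observe different outputs $b^\top Q_ix$, and the Popov argument no longer applies globally. We use a maximum principle for the Hölder seminorm of a trajectory instead. The game need not be monotone.

**Theorem 4.2.** *Let $K\ge0$ have rank one, and consider any market in $\mathcal M(\alpha,\beta,\kappa)$.*

1. *If $\beta=0$ and $\kappa\le2$, then $K$ stabilizes the market.*
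2. *If $\chi(\alpha+\beta)\le1-\beta$, the equilibrium is unique. It is locally exponentially stable provided $\psi$ is differentiable there.* □

For $\alpha=1$ and $\beta=0$, the global threshold without alignment thus lies between $2$ and $17+12\sqrt2$. We have not determined it.

**Remark 4.3.** The global stability results for rank-one gains remain true for the variational equilibrium under shared caps $Ky\le\iota$ on the influencers' incomes, given Slater's condition. □

## V. Case study: Taxing versus pooling

The certificate of [1, Th. 3.3] asks for $X\succ0$, $\lambda\ge0$ and $\rho\in[0,1)$ such that
$$\|Ax+BKy\|_X^2-\rho^2\|x\|_X^2+\lambda\big((\theta/\eta)^2\|x\|^2-\|y\|^2\big)\le0\quad\text{for all }x,y. \tag{8}$$
Here $\eta$ is a strong monotonicity constant of the game's pseudo-gradient, and $\theta$ bounds its derivative in $x$.

The counterexamples in Theorem 3.2 are chosen after $K$. We now fix the market first, so that the regulator may know it completely.

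**Theorem 5.1.** *Let $m=2$ and $1<\kappa\le17+12\sqrt2$. There are $c_1,c_2>0$, depending only on $\kappa$, with the following property. For every $N$ and infinitely many $n$, the class $\mathcal M(1,0,\kappa)$ contains a market with $n$ followers and identical firms such that:*

1. *the uniform tax $K_i=\omega I$ satisfies (8) whenever $0<\omega^2nN\le c_1$;*
2. *under any tax $K_i=\operatorname{diag}(\omega_{i1},\omega_{i2})\ge0$ with $\sum_i\omega_{ij}^2\ge c_2/n$ for both $j$, almost no trajectory converges;*
3. *pooling stabilizes the market, and its equilibrium is the unique equilibrium of the untaxed market.* □

On these markets the best stabilizing uniform gain is $\omega=\Theta((nN)^{-1/2})$, and (8) already attains this order. Taxes tailored to each firm and influencer must still nearly cut off one influencer.

## VI. Conclusion

For aligned firms with diagonal valuations, separable costs and local constraints on undirected networks, the rank of the gain decides network-independent stability. There are markets on which the uniform taxes certified in [1] can be improved only by a constant factor. Within a sharp range of valuations, pooling makes taxation unnecessary. The exact global threshold for non-aligned firms remains open.

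## Appendix

*Proof of Lemma 2.3.* Comparing first-order conditions shows that $y$ is a Nash equilibrium at $x$ if and only if $y=\psi(Ax+BKy)$. Strong convexity makes $\psi$ Lipschitz.

Let $\Delta$ denote the difference between values at $z$ and $z'$. Adding the optimality inequalities of (4) gives
$$(BK_i\Delta\psi_i)^\top Q_i\Delta z\le0\quad\text{for every }i. \tag{9}$$
If $Q_i=q_iQ$, divide by $q_i$ and sum to obtain (5). If $K$ has rank one, then $w=bs$, where $s=\sum_is_i$ and $s_i=k_i^\top\psi_i$. When $\Delta s\ne0$, some $\Delta s_i$ has the same strict sign, and (9) for this $i$ gives (5).

Brouwer's theorem, applied to $y\mapsto\psi(Ax+BKy)$ and $y\mapsto\psi((I-A)^{-1}BKy)$, gives a Nash equilibrium and a fixed point. If $z,z'$ are successors of $x,x'$, then $\Delta z=A\Delta x+\Delta w$. By (5), $\|\Delta z\|_{Q_i}\le\|A\Delta x\|_{Q_i}$ for some $i$. Hence $\|\Delta z\|\le\sqrt\kappa\|\Delta x\|$, which also proves uniqueness. ∎

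*Proof of Lemma 2.4.* Let $x^*$ be a fixed point, and write $e_k=x_k-x^*$ along a trajectory. This sequence is bounded because $A$ is Schur and $w$ is bounded. We claim that, for some $T$, every trajectory satisfies
$$\|e_k\|\le\tfrac12\max_{|j-k|\le T}\|e_j\|\qquad(k\ge T).$$

Otherwise, take a violating window for each $T$, centre it at zero and divide it by its largest norm. A subsequence converges pointwise to a bounded two-sided sequence with $\|z_0\|\ge1/2$. We have $e_j-Ae_{j-1}=w(x_j)-w(x^*)$, and (5) is preserved by scaling and limits. The limit is therefore admissible, a contradiction.

Thus $E_k:=\sup_{j\ge k}\|e_j\|$ satisfies $E_{k+T}\le E_k/2$. In particular, $E_0=\max_{j<T}\|e_j\|\le\kappa^{T/2}\|e_0\|$. Exponential stability follows. ∎

*Proof of Lemma 3.1.* Put $J=[-\beta,a]$ and $C=(1+a)/(1-\beta)$. We first construct a function $g$, positive on $J$ and given there by a power series in $\lambda+\beta$ with nonnegative coefficients, such that
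$$g\le F_\varphi\le Cg\quad\text{on }J. \tag{10}$$
After scaling $g$, it suffices that any two values of $F_\varphi/g$ have ratio at most $C$. Write $t=\cos\varphi$ and $D(\lambda)=|1-\lambda e^{\mathrm i\varphi}|^2=(\lambda-t)^2+1-t^2$.

*Case $t\le-\beta$.* Take $g=1$. On $J$, the function $D$ is nondecreasing, while
$$\frac{D(\lambda)}{(1+\lambda)^2}=1-\frac{2(1+t)\lambda}{(1+\lambda)^2}$$
is nonincreasing. So $F_\varphi/(1+\lambda)$ is nonincreasing and $(1+\lambda)F_\varphi$ is nondecreasing. Together these bound the ratio by $C$.

*Case $-\beta<t\le(a-\beta)/2$.* Take $g=1+\lambda=(1-\beta)+(\lambda+\beta)$. The ratio is at most
$$\frac{D(a)}{D(t)}=1+\frac{(a-t)^2}{1-t^2}\le1+\frac{a-t}{1+t}=\frac{1+a}{1+t}\le C.$$

*Case $t>(a-\beta)/2$.* Let $p_0=1+\beta e^{\mathrm i\varphi}$, $p_1=1-ae^{\mathrm i\varphi}$ and $\nu=(\lambda+\beta)/(a+\beta)$. Then $0<|p_1|<|p_0|$ and $1-\lambda e^{\mathrm i\varphi}=(1-\nu)p_0+\nu p_1$. The function
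$$g(\lambda)=\frac{1+\lambda}{\big((1-\nu)|p_0|+\nu|p_1|\big)^2}$$
has the required expansion. If $\vartheta$ is the angle between $p_0$ and $p_1$, the law of cosines gives
$$1\le F_\varphi/g\le\frac2{1+\cos\vartheta}=1+\tan^2(\vartheta/2).$$
Since $\operatorname{Re}(p_0\bar p_1)\ge1-|a-\beta|-a\beta>0$, we have $\vartheta<\pi/2$. Also $\sin\vartheta\le|\sin\arg p_0|+|\sin\arg p_1|\le\beta+a$. Therefore
$$1+\tan^2(\vartheta/2)\le1+\sin\vartheta\le1+a+\beta\le C,$$
which completes the proof of (10).

Because $A+\beta I\ge0$, the matrix $g(A)$ is entrywise nonnegative. Put $p=c+\sqrt\kappa\,b$ and $e=c-\sqrt\kappa\,b$. Then $|e|\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\,p$, so $e^\top g(A)e\le\frac\chi{1+\chi}\,p^\top g(A)p$. By (10) and the spectral theorem,
$$4\sqrt\kappa\,c^\top F_\varphi(A)b=p^\top F_\varphi(A)p-e^\top F_\varphi(A)e\ge\Big(1-\frac{C\chi}{1+\chi}\Big)p^\top g(A)p.$$
The right side is positive, since $g(A)\succ0$ and $C\chi<1+\chi$ is equivalent to $\chi(a+\beta)<1-\beta$. ∎

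*Proof of Theorem 3.2, sufficiency.* Normalize the common weight so that $I\preceq Q\preceq\kappa I$, and choose $a\in(0,\alpha)$ with $A\preceq aI$. Then (7) holds strictly with $a$ in place of $\alpha$. By Lemma 2.4, it suffices to show that every admissible $(z_k)$ vanishes. Below, $M$ denotes constants independent of $T$.

*Rank at least two.* Comparing with the origin in (5) gives $\|z_k\|_Q^2\le z_k^\top QAz_{k-1}$. Since $\|A-\frac{a-\beta}2I\|\le\frac{a+\beta}2$,
$$\|z_k\|_Q^2\le\frac{|a-\beta|}4\big(\|z_k\|_Q^2+\|z_{k-1}\|_Q^2\big)+\frac{a+\beta}4\Big(\frac{\|Qz_k\|^2}{\sqrt\kappa}+\sqrt\kappa\,\|z_{k-1}\|^2\Big).$$
From $(Q-I)(\kappa I-Q)\succeq0$ we get $Q^2/\sqrt\kappa+\sqrt\kappa I\preceq(2+4\chi)Q$. Summing over $k$ yields
$$\big(1-\max\{a,\beta\}-\chi(a+\beta)\big)\sum_{|k|\le T}\|z_k\|_Q^2\le M\|z_{-T-1}\|^2 .$$
So $z$ is square summable. The right side then tends to zero, and $z=0$.

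*Rank one.* Write $w_k=bs_k$, $c=Qb$ and $o_k=c^\top z_k$. By (5), the points $(o_k,-s_k)$ form a bounded monotone subset of $\mathbb R^2$. Hence there is a Lipschitz convex function $P$ with $-s_k\in\partial P(o_k)$ for all $k$. The subgradient inequality gives
$$\sum_{|k|\le T}s_k(o_k-o_{k-1})\le P(o_{-T-1})-P(o_T). \tag{11}$$

Let $\tilde s$ equal $s$ on $[-T,T]$ and zero elsewhere, and put $\tilde o_k=\sum_{j\ge0}c^\top A^jb\,\tilde s_{k-j}$. For $-T-1\le k\le T$ we have $o_k-\tilde o_k=c^\top A^{k+T+1}z_{-T-1}$. Replacing $o$ by $\tilde o$ thus changes the left side of (11) by at most $M\|z_{-T-1}\|$.

By Lemma 3.1, $\mu:=\min_\varphi c^\top F_\varphi(A)b$ is positive. Parseval's identity and (6) give
$$\frac\mu2\sum_{k=-T+1}^{T}(s_k-s_{k-1})^2\le\sum_{k\in\mathbb Z}\tilde s_k(\tilde o_k-\tilde o_{k-1})\le M\big(\|z_{-T-1}\|+\|z_T\|\big). \tag{12}$$
The right side is bounded, so $s_k-s_{k-1}\to0$ as $|k|\to\infty$. It follows that $o_k-c^\top(I-A)^{-1}b\,s_k\to0$.

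Comparison with the origin gives $s_ko_k\le0$. With (2), this forces $s_k\to0$, and hence $z_k\to0$, as $|k|\to\infty$. Now (12) shows that $s$ is constant. So $s=0$ and $z=0$. ∎

For necessity we use *test markets*. In these, $A$ is invertible, $B$ has no zero column, and all firms have $Q_i=Q$, $\bar x_i=\bar x$, $f_i=\frac12\|y_i\|^2$ and $\mathcal Y_i=[0,\bar y]^m$. The pseudo-gradient is affine and $1$-strongly monotone. Put
$$\pi(z)=B^\top Q(\bar x-z),\qquad H(\zeta)=B^\top Q(I-\zeta A)^{-1}B,\qquad\Psi(\zeta)=\det\big(I+KK^\top H(\zeta)\big).$$
Then $\psi(z)$ is the projection of $K^\top\pi(z)$ onto the box. Call a fixed point $x^*$ *unsaturated* if $\pi(x^*)>0$ and $K^\top\pi(x^*)<\bar y\mathbf1$.

Attaching $r$ disjoint copies of the follower network to the same influencers preserves (1) and replaces $H$ by $rH$.

**Lemma A.1.** *Consider a test market. If $\Psi(\zeta_0)<0$ for some $\zeta_0\in[-1,1]$, then an unsaturated fixed point attracts almost no trajectory. If $H(1)\succeq0$, there is only one fixed point.*

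*Proof.* Near an unsaturated $x^*$, the map $\Phi$ is affine with matrix $\hat A=(I+BKK^\top B^\top Q)^{-1}A$. We have $\Psi(0)>0$ and
$$\det(I-\zeta\hat A)=\det(I-\zeta A)\,\Psi(\zeta)/\Psi(0).$$
Since $\Psi$ vanishes strictly between $0$ and $\zeta_0$, the matrix $\hat A$ has a real eigenvalue of modulus greater than one.

A trajectory converging to $x^*$ must eventually lie in the hyperplane through $x^*$ orthogonal to a corresponding left eigenvector. The inverse $\Phi^{-1}(z)=A^{-1}(z-w(z))$ is Lipschitz. So all iterated preimages of this hyperplane are null sets.

For two fixed points, firm nonexpansiveness of the projection gives
$$\|\Delta y\|^2\le(K\Delta y)^\top\Delta\pi=-(K\Delta y)^\top H(1)K\Delta y.$$
This proves the second claim. ∎

*Proof of Theorem 3.2, necessity.* Given the network, $Q$ and $K$, set
$$y^*=K^\top B^\top Q\mathbf1,\qquad x^*=(I-A)^{-1}BKy^*,\qquad\bar x=x^*+\mathbf1,\qquad\bar y>\|y^*\|_\infty .$$
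Then $x^*$ is an unsaturated fixed point, so it remains to construct networks to which Lemma A.1 applies. Failure of (7) implies $\kappa>1$. Let $\Pi=\frac12\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$, and note that $K^\top\mathbf1\ne0$.

*(a) Suppose $\chi(\alpha+\beta)>1-\beta$.* Take $b=(1,\kappa^{-1/2})^\top$ and
$$A=\alpha I-(\alpha+\beta-\varepsilon)\Pi-\varepsilon\operatorname{diag}(b),\qquad B=\tfrac\varepsilon m\,b\mathbf1^\top,\qquad Q=\operatorname{diag}(1,\kappa).$$
For small $\varepsilon>0$, (1) holds. The matrix $A$ is then invertible, because $\det A$ is a quadratic in $\varepsilon$ with leading coefficient $(\kappa^{-1/2}-1)/2\ne0$. As $\varepsilon\to0$,
$$b^\top Q(I+A)^{-1}b\ \longrightarrow\ \frac{2\,[1-\beta-\chi(\alpha+\beta)]}{(1+\alpha)(1-\beta)}<0.$$
Fix a small $\varepsilon$. With $r$ copies,
$$\Psi(-1)=1+r(\varepsilon/m)^2\|K^\top\mathbf1\|^2\,b^\top Q(I+A)^{-1}b,$$
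which is negative for large $r$. Moreover $H(1)\succeq0$ by (2). The fixed point is therefore unique, and almost no trajectory converges.

*(b) Suppose $\operatorname{rank}K\ge2$ and $\chi(\alpha+\beta)>1-\alpha$.* Choose $\gamma\in\mathbb R^m$ with $K^\top\gamma$ and $K^\top\mathbf1$ linearly independent. By subtracting a multiple of $\mathbf1$ and scaling, arrange that $\gamma^\top\mathbf1=0$ and $\|\gamma\|_\infty<1$. Take four followers, with
$$A=I_2\otimes\big[(\alpha-\varepsilon)I-(\alpha+\beta-2\varepsilon)\Pi\big],\qquad Q=\operatorname{diag}(1,\kappa,1,\kappa),$$
$$d=(1,-\kappa^{-1/2},-1,\kappa^{-1/2})^\top,\qquad U=\tfrac\varepsilon m[\mathbf1\ \ \gamma]^\top,\qquad B=[\mathbf1\ \ d]\,U.$$
For small $\varepsilon>0$, $B$ is positive, $A$ is invertible and (1) holds.

Swapping the two pairs of followers commutes with $A$ and $Q$, fixes $\mathbf1$ and negates $d$. Hence $H(\zeta)=U^\top\operatorname{diag}(h_+(\zeta),h_-(\zeta))\,U$, where
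$$h_+(\zeta)=\frac{2(1+\kappa)}{1-\zeta(\alpha-\varepsilon)}>0,\qquad h_-(1)=\frac{4\,[1-\alpha+\varepsilon-\chi(\alpha+\beta-2\varepsilon)]}{(1-\alpha+\varepsilon)(1+\beta-\varepsilon)} .$$
Fix $\varepsilon$ with $h_-(1)<0$, and then $\zeta_0\in(0,1)$ with $h_-(\zeta_0)<0$. With $r$ copies, $\Psi(\zeta_0)$ is a quadratic in $r$ with leading coefficient
$$\det(UKK^\top U^\top)\,h_+(\zeta_0)h_-(\zeta_0)<0.$$
So $\Psi(\zeta_0)<0$ for large $r$.

*(c) Uniqueness in (b) when $\alpha=1$.* Fix $M>\|H(1)\|$, where $H$ refers to one copy. In each copy, add $n_0>M$ followers per influencer. Each has valuation $1$ and dynamics $x^+=(1-M/n_0)x+(M/n_0)u_j$, where $j$ is its influencer. This preserves (1) and adds
$$\frac{M^2/n_0}{1-\zeta(1-M/n_0)}\,I_m$$
to $H(\zeta)$. The added term equals $MI_m$ at $\zeta=1$, so now $H(1)\succ0$. At $\zeta_0$ it tends to zero as $n_0\to\infty$. With $r$ fixed as in (b), we still have $\Psi(\zeta_0)<0$ for large $n_0$. Both parts of Lemma A.1 then apply. ∎

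*Proof of Corollary 4.1.* Parts 1 and 3 follow directly from Theorem 3.2. In part 2, every feasible gain has rank at most one, so $v^\top K=0$ for some unit vector $v$. Thus $\|K-K^0\|\ge\|v^\top K^0\|=\sqrt N$. Pooling is feasible and attains this value. ∎

*Proof of Theorem 4.2, part 1.* Here $A\ge0$ and $0\preceq A\prec I$. Normalize $\|b\|=1$. Let $z_k=Az_{k-1}+bs_k$ be admissible, and put $o_k=b^\top z_k$.

*Step 1: coordinates.* Complete $b$ to an orthonormal basis in which
$$A=\begin{bmatrix}a_0&v^\top\\v&\operatorname{diag}(1-\ell_j)\end{bmatrix},\qquad a_0\ge0,\quad\ell_j\in(0,1].$$
Since $I-A\succ0$, its Schur complement $\sigma:=1-a_0-\sum_jv_j^2/\ell_j$ is positive. Define the averages
$$\bar o_{k,j}=\ell_j\sum_{q\ge1}(1-\ell_j)^{q-1}o_{k-q}.$$
By boundedness, the coordinates of $z_k$ are $o_k$ and the numbers $v_j\bar o_{k,j}/\ell_j$. Consequently
$$s_k=o_k-a_0o_{k-1}-\sum_j\frac{v_j^2}{\ell_j}\,\bar o_{k-1,j}. \tag{13}$$

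Let $L=\sup_{k\ne l}|o_k-o_l|/\sqrt{|k-l|}$. If $L=0$, then $z$ and $s$ are constant, and (5) with (2) gives $z=0$. Suppose that $L>0$.

*Step 2: maximum principle.* Since $o$ is bounded, the supremum defining $L$ is approached at some fixed lag $h\ge1$. Pass to a pointwise limit of time shifts, and change sign if needed. Both operations preserve admissibility, so we may assume $o_0-o_{-h}=L\sqrt h$.

Let $\Delta$ denote the value at time $0$ minus the value at time $-h$. Every lag-$h$ increment of $o$, and hence of its averages, is at most $L\sqrt h$. Thus (13) gives $\Delta s\ge\sigma L\sqrt h>0$.

By (5), $b^\top Q_i\Delta z\le0$ for some $i$. As $\kappa\le2$, a positive multiple of $Q_ib$ equals $b+e$, with $|e|\le b/3$ in the original coordinates. Therefore
$$L\sqrt h=\Delta o\le|e^\top\Delta z|. \tag{14}$$

*Step 3: Hölder estimate.* The weights defining $\bar o_{k,j}$ have mean lag $1/\ell_j$. Jensen's inequality gives $|o_k-\bar o_{k,j}|\le L/\sqrt{\ell_j}$. Since $\bar o_{k+1,j}-\bar o_{k,j}=\ell_j(o_k-\bar o_{k,j})$, also $|\Delta\bar o_j|\le hL\sqrt{\ell_j}$. With $t=2/h$, we obtain
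$$\big|t\,\Delta\bar o_j-\ell_j\,\Delta(o-\bar o_j)\big|\le4L\sqrt{\ell_j}.$$

Let $R=((1+t)I-A)^{-1}$ and $G=b^\top Rb$. The Schur complement formula gives
$$\frac1G=t+\sigma+t\sum_j\frac{v_j^2}{\ell_j(t+\ell_j)} .$$
Completing squares, we find
$$\Delta z^\top R^{-1}\Delta z=\frac{(\Delta o)^2}G+\sum_j\frac{v_j^2\big[t\,\Delta\bar o_j-\ell_j\,\Delta(o-\bar o_j)\big]^2}{\ell_j^2(t+\ell_j)}<\frac{L^2h}G+\frac{16L^2}{tG}=\frac{9L^2h}G .$$

In the original coordinates $R\ge0$, so $e^\top Re\le G/9$. Cauchy–Schwarz now gives $(e^\top\Delta z)^2<L^2h$, contradicting (14). Hence $z=0$, and Lemma 2.4 applies. ∎

*Proof of Theorem 4.2, part 2.* Two fixed points differ by $(I-A)^{-1}b\,\Delta s$, so (5) and (2) give uniqueness.

By (4) and (9), each $s_i$ is a nonincreasing function of $b^\top Q_iz$. The derivative of $w$ at the fixed point is therefore $-bb^\top\bar Q$, where $\bar Q$ is a nonnegative combination of the $Q_i$. The derivative of $\Phi$ is $A_1$, where $A_t:=(I+t\,bb^\top\bar Q)^{-1}A$.

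If $\bar Q=0$, then $A_1=A$ is Schur. Otherwise $\bar Q$ is diagonal with condition number at most $\kappa$. An eigenvalue of $A_t$ on the unit circle, for $t\in[0,1]$, would give a nonzero admissible sequence for the common weight $\bar Q$. The rank-one sufficiency proof excludes this. As $A_0$ is Schur, so is $A_1$ by continuity. ∎

*Proof of Remark 4.3.* For a rank-one gain, the caps reduce to a single constraint $s\le\bar s$. Redefine $\psi(z)$ as the minimizer of the sum of the objectives in (4), subject also to this constraint. This map is Lipschitz, and the variational equilibria are the solutions of $y=\psi(Ax+BKy)$.

Let $\mu(z)\ge0$ be a multiplier of the cap. If $s(z)>s(z')$, then $\mu(z')=0$ and some firm has $s_i(z)>s_i(z')$. Its optimality inequalities give $b^\top Q_i(z-z')\le\mu(z')-\mu(z)\le0$. So (5) holds, and the remaining proofs are unchanged. ∎

*Proof of Theorem 5.1.* Use one copy of the network from (b) and (c), with $\alpha=1$, $\beta=0$ and $\gamma=(\frac12,-\frac12)^\top$. Let $H$ refer to this copy. Since $U$ is invertible, for large $n_0$ the symmetric matrix $H(\zeta_0)$ has one positive eigenvalue and one negative eigenvalue $-h$. Moreover $H(1)\succ0$, and $H(1)\mathbf1=h_1\mathbf1$ for some $h_1>0$.

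Let $n_1$ be the size of this copy, and fix $c_0>\max\{1/h,\ 3\|H(1)^{-1}\|_\infty\}$. These choices depend only on $\kappa$. Take $r$ copies, so that $n=rn_1$, and set $\bar x=\mathbf1$ and $\bar y=2\sqrt{r/c_0}$.

By Lemma A.1, every gain has a unique fixed point. Since $(I-A)\mathbf1=B\mathbf1$, a steady input $u$ gives $\pi=rH(1)(\mathbf1-u)$.

*Part 1.* Let $g=\|BK\|$. Then $g^2$ is a constant multiple of $\omega^2nN$, and $\|A\|<1$ does not depend on $r$. We may take $\eta=1$ and $\theta=\kappa g$. For small $c_1$, we have $\rho:=\|A\|+\kappa g^2<1$. Cauchy–Schwarz gives
$$\|Ax+BKy\|^2\le\rho\big(\|A\|\,\|x\|^2+\|y\|^2/\kappa\big).$$
This is (8) with $X=I$ and $\lambda=\rho/\kappa$.

*Part 2.* Put $c_2=c_0n_1$ and $S=KK^\top$. The matrix $S$ is diagonal, and the hypothesis reads $rS\succeq c_0I$. As $c_0>1/h$,
$$\Psi(\zeta_0)=\det(rS)\,\det\big((rS)^{-1}+H(\zeta_0)\big)<0.$$
The steady-state equation $u=S\pi$ has the solution
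$$u=\big(I+H(1)^{-1}(rS)^{-1}\big)^{-1}\mathbf1,$$
and a Neumann series gives $\|u-\mathbf1\|_\infty\le\frac12$. Thus $\pi=S^{-1}u>0$. The entries of $K^\top\pi$ satisfy $\omega_{ij}u_j/S_{jj}\le\frac32S_{jj}^{-1/2}<\bar y$. The unique fixed point is therefore unsaturated, and Lemma A.1 applies.

*Part 3.* Stability follows from Theorem 3.2. Let $t$ be the unique number equal to the projection of $rh_1(1-Nt)$ onto $[0,\bar y]$. Both $K_i=I$ and $K_i=\mathbf1\mathbf1^\top/2$ are symmetric and fix $\mathbf1$. Hence $y_i=t\mathbf1$ and $x^*=Nt\mathbf1$ form the equilibrium under either gain. ∎
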